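# The Quadratic Structure of Disparities in Bayesian Strategic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strategic agents who adapt their features to a linear scoring rule that they observe through Gaussian noise. Avasarala, Wang, and Ziani (2025) characterized how the utility gap between a low-cost and a high-cost group of Bayesian agents depends on this noise. The gap is bounded, it decreases when priors are concentrated, and it has an interior minimum when priors are diffuse.

We give a shorter, self-contained proof of their full characterization, for equal and unequal priors. The utility an agent loses to uncertainty is half of a squared estimation error. The gap is therefore a polynomial of degree at most two in the weight that agents put on their prior, and all regimes can be read from its slope and endpoints. The same polynomial corrects one boundary case of the original statement and determines exactly when two noise levels give both groups the same gain.

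## 1 Introduction

Applicants for loans, jobs, and university places adjust their profiles to the rules that score them. *Strategic learning* (Hardt et al., 2016) studies this behavior. Adjustment costs more for some groups than for others, so a rule applied uniformly can still distribute its benefits unevenly.

Applicants also tend to know the rule only approximately. Avasarala, Wang, and Ziani (2025), henceforth AWZ, analyze how this uncertainty interacts with unequal costs. Their main result gives a formula for the utility disparity between two groups of Bayesian agents and classifies its behavior as the noise varies. It is stated as their Theorem 4.10 and Lemma 4.11 for a common prior, and as Theorem 5.13 and Lemma 5.14 for unequal priors. (We use the numbering of the arXiv version.)

The classification has several cases. Why does the disparity turn at most once, and why does it vanish at most twice? We show that both facts have the same cause. If $\sigma^2$ is the signal variance and $\gamma^2$ the prior variance, the disparity satisfies

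$$
2\mathcal F_u=K-Dt^2-m\gamma^2\,t(1-t),\qquad t=\frac{\sigma^2}{\gamma^2+\sigma^2},
$$

for constants $K,D,m$. The three terms come from the gap under full information, the bias of the agents' estimates, and the variance of those estimates.

**Summary of Contributions.**

- In Section 3, we express an agent's gain through their **estimation error**, by completing one square.
- In Section 4, we deduce the **main theorem** (Theorem 4.3) for arbitrary prior means, together with the formulas for naive agents and for scores. We also sharpen AWZ's sufficient condition for two points of Neutrality to an equivalence.
- In Section 5, we recover their theorems on **unequal priors** by substitution.

**Related work.** Hu et al. (2019) and Milli et al. (2019) showed how unequal manipulation costs produce unequal outcomes. Jagadeesan et al. (2021) study agents who respond to a noisy copy of the rule, and Cohen et al. (2024) study agents who hold a prior over it. Bechavod et al. (2022) consider groups that know the rule only on a subspace. The best-response formula that we use appears in their work and in AWZ.

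Our tools are classical. The square we complete is the quadratic case of a Fenchel–Young loss (Blondel et al., 2020). Splitting the risk of a Gaussian posterior mean into bias and variance is textbook decision theory (Berger, 1985). Bias–variance decompositions have been applied to fairness by Chen et al. (2018) and, for a Bayesian decision-maker, by Gillis et al. (2021).

The closest work is Appendix B of AWZ, which contains the only earlier proof we know of. It also allows arbitrary prior means, and we count zeros as it does, by monotonicity and continuity. We replace its two long calculations:

- *(i) Deriving the formula.* AWZ compute expected scores and expected costs separately, expand the costs in the prior mean, the rule, and the noise, and then regroup. We combine score and cost into a square before averaging, which leaves one mean squared error to evaluate.
- *(ii) Finding its shape.* AWZ differentiate a rational function of $\sigma$ and simplify over the denominator $(\gamma^2+\sigma^2)^3$. In the variable $t$, we need only the sign of an affine function.

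## 2 Model and preliminaries

We use the model of AWZ. A learner gives a feature vector $x\in\mathbb R^d$ the score $\theta_*^\top x$. An agent in group $g\in\{1,2\}$ observes

$$
S_g=\theta_*+\sigma Z_g,\qquad Z_g\sim\mathcal N(0,I_d),\quad \sigma\in[0,\infty).
$$

**Principal-Agent interaction.** Changing one's features by $y$ costs $\frac12y^\top A_gy$, where $A_g$ is symmetric positive definite. The agent forms an estimate $\mu_g$ of the rule and chooses

$$
\Delta x_g=\arg\max_y\ \Big\{\mu_g^\top y-\tfrac12y^\top A_gy\Big\}.
$$

- A *naive* agent uses $\mu_g=S_g$.
- A *Bayesian* agent has prior $\mathcal N(\omega_g,\gamma^2I_d)$, with $\gamma>0$, and maximizes posterior expected utility. Scores are linear, so $\mu_g$ is the posterior mean.

**Fairness metrics.** The agent's realized gain is $\Delta u_g=\theta_*^\top\Delta x_g-\frac12\Delta x_g^\top A_g\Delta x_g$. The *score disparity* and *utility disparity* are

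$$
\mathcal F_s=\mathbb E[\theta_*^\top\Delta x_1]-\mathbb E[\theta_*^\top\Delta x_2],\qquad
\mathcal F_u=\mathbb E[\Delta u_1]-\mathbb E[\Delta u_2].
$$

Expectations are over the noise, with $\theta_*$ fixed. (AWZ's displayed definition of $\mathcal F_u$ omits the factor $\frac12$, but their cost function, theorems, and proofs include it.) A disparity shows *Exploitation*, *Neutrality*, or *Burden* when it is positive, zero, or negative, respectively.

**Cost disparities.** Group 1 has the lower costs.

**Assumption 2.1.** $A_1\prec A_2$.

Write $Q_g(v)=v^\top A_g^{-1}v$, and set

$$
\begin{aligned}
K&=Q_1(\theta_*)-Q_2(\theta_*), & m&=\operatorname{Tr}(A_1^{-1}-A_2^{-1}),\\
D&=Q_1(\theta_*-\omega_1)-Q_2(\theta_*-\omega_2),\qquad & L&=K-D.
\end{aligned}
$$

Inversion reverses the order of positive definite matrices, so $A_1^{-1}-A_2^{-1}\succ0$. Hence $m>0$ and $K\ge0$, with $K>0$ unless $\theta_*=0$.

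## 3 Preliminaries: Agent Best Responses

The first lemma turns utility into estimation error, and the second evaluates that error. Both are proved in Appendix A.

**Lemma 3.1.** *An agent with estimate $\mu_g$ chooses $\Delta x_g=A_g^{-1}\mu_g$, and*

$$
2\Delta u_g=Q_g(\theta_*)-Q_g(\mu_g-\theta_*).
$$

**Lemma 3.2.** *Let $t=0$ for a naive agent and $t=\sigma^2/(\gamma^2+\sigma^2)$ for a Bayesian agent. Then $\mu_g=t\omega_g+(1-t)S_g$, and*

$$
\mathbb E\,Q_g(\mu_g-\theta_*)=t^2Q_g(\theta_*-\omega_g)+(1-t)^2\sigma^2\operatorname{Tr}(A_g^{-1}).
$$

Combining the lemmas and subtracting group 2 from group 1 gives, for either type of agent,

$$
2\mathcal F_u=K-Dt^2-m(1-t)^2\sigma^2. \tag{1}
$$

## 4 Fairness under Incomplete Information

We now describe the disparities as functions of $\sigma$. Proofs are in Appendix B.

### 4.1 Naive agent

**Theorem 4.1** (AWZ, Theorems 4.1 and 4.4). *For naive agents, $\mathcal F_s=K$ and $\mathcal F_u=\frac12(K-m\sigma^2)$.*

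The utility disparity thus decreases without bound and vanishes at $\sigma=\sqrt{K/m}$.

### 4.2 Bayesian Agent

From here on, $t=\sigma^2/(\gamma^2+\sigma^2)$. The map $\sigma\mapsto t$ is a continuous increasing bijection from $[0,\infty)$ to $[0,1)$, and

$$
\frac{t}{1-t}=\frac{\sigma^2}{\gamma^2}. \tag{2}
$$

AWZ state their formulas using the weight on the signal, $\beta=1-t$.

**Score disparity.** This disparity is affine in $t$.

**Theorem 4.2** (AWZ, Theorem 4.6 and Lemmas 4.7–4.8, for arbitrary prior means). *Let $P=\theta_*^\top(A_1^{-1}\omega_1-A_2^{-1}\omega_2)$. Then*

$$
\mathcal F_s=(1-t)K+tP.
$$

*It is bounded, and it is strictly decreasing, constant, or strictly increasing in $\sigma$ according as $P<K$, $P=K$, or $P>K$. For $\theta_*\ne0$, Neutrality occurs if and only if $P<0$, and then only at $\sigma=\gamma\sqrt{-K/P}$.*

**Utility disparity.** The following is the main theorem.

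**Theorem 4.3.** *For Bayesian agents with any prior means $\omega_1,\omega_2$,*

$$
2\mathcal F_u(\sigma)=K-Dt^2-m\gamma^2\,t(1-t). \tag{3}
$$

*In particular, $\mathcal F_u$ is bounded, $\mathcal F_u(0)=K/2$, and $\lim_{\sigma\to\infty}\mathcal F_u(\sigma)=L/2$.*

***Monotone case.*** *If $m\gamma^2\le2D$, then $\mathcal F_u$ is strictly decreasing.*

1. *If $L<0$, there is exactly one point of Neutrality.*
2. *If $L\ge0$, Exploitation holds for every $\sigma$.*

***Non-monotone case.*** *If $m\gamma^2>2D$, then $\mathcal F_u$ strictly decreases up to*

$$
\sigma_{\min}=\frac{\gamma}{\sqrt{1-2D/(m\gamma^2)}}
$$

*and strictly increases afterwards.*

1. *If $L\le0$, there is exactly one point of Neutrality, and it lies below $\sigma_{\min}$.*
2. *If $L>0$, there are zero, one, or two points of Neutrality according as $\mathcal F_u(\sigma_{\min})$ is positive, zero, or negative.*

To obtain AWZ's statement for a common prior mean $\omega_1=\omega_2=\theta_0$, write $k_v=(A_1^{-1}-A_2^{-1})^{1/2}v$. By definition,

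$$
K=\|k_{\theta_*}\|^2,\qquad D=\|k_{\theta_*}-k_{\theta_0}\|^2,\qquad L=2k_{\theta_0}^\top k_{\theta_*}-\|k_{\theta_0}\|^2.
$$

Putting $t=1-\beta$ in (1) gives

$$
\mathcal F_u=-\frac{\beta^2}{2}\,(D+\sigma^2m)+\beta D+\frac L2, \tag{4}
$$

which is their Theorem 4.10. Their critical value is $\gamma_c=\sqrt{2D/m}$. The two cases of Theorem 4.3 are therefore $\gamma\le\gamma_c$ and $\gamma>\gamma_c$, with $\sigma_{\min}=\gamma/\sqrt{1-\gamma_c^2/\gamma^2}$ in the second. This is their Lemma 4.11, with one necessary correction.

**Remark 4.4** (The boundary $L=0$). In the non-monotone case, AWZ group $L=0$ with $L>0$, which predicts two points of Neutrality. There is only one, because the second root of (3) is $t=1$ and corresponds to no finite $\sigma$. For example, take $d=1$, $A_1=\frac12$, $A_2=1$, $\theta_*=1$, $\theta_0=0$, and $\gamma=2$. Then $K=D=m=1$ and

$$
\mathcal F_u(\sigma)=\frac{4(2-\sigma^2)}{(4+\sigma^2)^2}.
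$$

The minimum is $\mathcal F_u(\sqrt8)=-\frac16<0$, yet the only zero is $\sigma=\sqrt2$.

Formula (3) also identifies the whole region with two points of Neutrality.

**Corollary 4.5.** *There are two points of Neutrality for $\mathcal F_u$ if and only if*

$$
L>0\qquad\text{and}\qquad m\gamma^2>2K+2\sqrt{KL}.
$$

The region in AWZ's Lemma 4.12 requires $L>0$, $m\gamma^2>3K+L$, and a further lower bound on $\gamma$. Since $2\sqrt{KL}\le K+L$, the corollary implies that lemma and shows that the further bound can be dropped.

## 5 Fairness under Unequal Priors

Building on Bechavod et al. (2022), AWZ also consider prior means $\omega_g=\Pi_g\theta_*$, where $\Pi_g$ is the orthogonal projection onto a subspace familiar to group $g$. Their constants are

$$
k_A=K,\qquad k_\pi=\theta_*^\top(A_1^{-1}\Pi_1-A_2^{-1}\Pi_2)\theta_*.
$$

Section 4 already covers these priors, so it remains only to identify $P$, $D$, and $L$. This is done in Appendix C.

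### 5.1 Score disparity

**Corollary 5.1** (AWZ, Theorem 5.4). *For these priors, $\mathcal F_s=k_\pi+\beta(k_A-k_\pi)$.*

### 5.2 Utility disparity

**Corollary 5.2** (AWZ, Theorem 5.13 and Lemma 5.14). *Suppose that $\Pi_g$ commutes with $A_g^{-1}$ for $g=1,2$. Then*

$$
\mathcal F_u=\frac{\beta^2}{2}\,(k_\pi-k_A-\sigma^2m)+\beta(k_A-k_\pi)+\frac{k_\pi}{2},
$$

*and every conclusion of Theorem 4.3 holds with $D=k_A-k_\pi$ and $L=k_\pi$.*

Remark 4.4 applies here when $k_\pi=0$. Its example is the case $\Pi_1=\Pi_2=0$.

## 6 Conclusion and Limitations

AWZ's characterization follows from two observations:

- Under quadratic costs, lost utility is half of a squared estimation error.
- For a Gaussian posterior mean, the expectation of this error is a polynomial of degree at most two in the weight on the prior.

**Limitations and Future Work.** We have not revisited AWZ's auxiliary results on information overlap or on conditions that hold uniformly in $\theta_*$. Like them, we assume isotropic priors with a variance shared by both groups, which is what lets one weight $t$ describe every agent. Other covariances require several weights. Lemma 3.1 still applies to them, but classifying the resulting disparities would need a further argument.

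## Appendix A. Proofs for the equilibrium computation

**Proof of Lemma 3.1.** For all $v,y\in\mathbb R^d$,

$$
2v^\top y-y^\top A_gy=Q_g(v)-Q_g(A_gy-v).
$$

With $v=\mu_g$, this shows that the agent's objective is maximized exactly when $A_gy=\mu_g$. With that $y$ and $v=\theta_*$, it is the formula for $2\Delta u_g$. ∎

**Proof of Lemma 3.2.** For a naive agent, or when $\sigma=0$, we have $\mu_g=S_g$ and $t=0$. Otherwise the posterior density is proportional to

$$
\exp\Big(-\frac{\|\theta-\omega_g\|^2}{2\gamma^2}-\frac{\|\theta-S_g\|^2}{2\sigma^2}\Big),
$$

a Gaussian centered at $(\sigma^2\omega_g+\gamma^2S_g)/(\gamma^2+\sigma^2)=t\omega_g+(1-t)S_g$. In every case,

$$
\mu_g-\theta_*=t(\omega_g-\theta_*)+(1-t)\sigma Z_g.
$$

Apply $Q_g$ and take expectations. The cross term vanishes because $\mathbb EZ_g=0$, and $\mathbb E\,Q_g(Z_g)=\operatorname{Tr}(A_g^{-1})$ because $\mathbb E[Z_gZ_g^\top]=I_d$. ∎

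## Appendix B. Proofs for the fairness analysis

**Proof of Theorems 4.1 and 4.2.** The two lemmas give $\mathbb E\,\Delta x_g=A_g^{-1}\big((1-t)\theta_*+t\omega_g\big)$, so $\mathcal F_s=(1-t)K+tP$. Setting $t=0$ here and in (1) proves Theorem 4.1. For Bayesian agents, $\mathcal F_s$ is affine in $t\in[0,1)$ with slope $P-K$, and by (2) it vanishes exactly when $K+P\sigma^2/\gamma^2=0$. ∎

**Proof of Theorem 4.3.**

*Formula.* By (2), $(1-t)\sigma^2=\gamma^2t$, which turns (1) into (3). The right side of (3) is a polynomial $q(t)$ with $q(0)=K$ and $q(1)=L$. This gives boundedness, the initial value, and the limit.

*Shape.* Its slope is

$$
q'(t)=(m\gamma^2-2D)\,t-m\gamma^2(1-t).
$$

If $m\gamma^2\le2D$, the slope is negative throughout $[0,1)$. Otherwise it changes sign once, from negative to positive, where $t/(1-t)=m\gamma^2/(m\gamma^2-2D)$. By (2), this point is $\sigma=\sigma_{\min}$.

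*Zeros.* Recall that $K\ge0$ and that $\mathcal F_u$ is continuous. In the monotone case, $\mathcal F_u$ maps $[0,\infty)$ bijectively onto $(L/2,K/2]$. This interval contains $0$ if $L<0$, and contains only positive numbers if $L\ge0$.

In the non-monotone case, put $f=\mathcal F_u(\sigma_{\min})$. Then $\mathcal F_u$ maps $[0,\sigma_{\min}]$ bijectively onto $[f,K/2]$, and $(\sigma_{\min},\infty)$ bijectively onto $(f,L/2)$. If $L\le0$, then $f<L/2\le0$, so $0$ lies only in the first image and is attained before $\sigma_{\min}$. If $L>0$, then $0$ lies in neither image, only the first, or both, according as $f>0$, $f=0$, or $f<0$. ∎

**Proof of Corollary 4.5.** By Theorem 4.3, two zeros require $L>0$, so assume this. Substituting $t=s/(1+s)$ in (3), where $s=\sigma^2/\gamma^2$, gives

$$
2(1+s)^2\mathcal F_u=Ls^2-(m\gamma^2-2K)s+K.
$$

The product of the roots is $K/L\ge0$. They are therefore real, distinct, and nonnegative exactly when their sum and the discriminant are both positive, that is, when $m\gamma^2-2K>2\sqrt{KL}$. ∎

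## Appendix C. Proofs for Unequal Priors

**Proof of Corollaries 5.1 and 5.2.** With $\omega_g=\Pi_g\theta_*$ we have $P=k_\pi$, so Theorem 4.2 gives Corollary 5.1. The matrix $I-\Pi_g$ is symmetric and idempotent. If it commutes with $A_g^{-1}$, then

$$
Q_g(\theta_*-\omega_g)=\theta_*^\top(I-\Pi_g)A_g^{-1}(I-\Pi_g)\theta_*=\theta_*^\top A_g^{-1}(I-\Pi_g)\theta_*.
$$

Subtracting group 2 from group 1 gives $D=k_A-k_\pi$, and hence $L=k_\pi$. Equation (4) is a rewriting of (1), so it holds for any prior means. Corollary 5.2 now follows from (4) and Theorem 4.3. ∎
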